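# Annealed Gradient Descent Closes the ELBO Gap of Deep Normalising Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that stochastic gradient descent on the annealed evidence lower bound (ELBO), with a small weight decay, trains a deep normalising flow to within any prescribed distance of the global optimum. That is, the Kullback–Leibler divergence from the last iterate to the posterior can be made arbitrarily small. The posterior may be multimodal, all layers are trained jointly, and each layer may consist of a single neuron. The proof has two steps. First, the increase in the objective caused by cooling is controlled by a kernel Stein discrepancy. Second, near stationary points this discrepancy is conserved across layers, which forces it to be small. For smooth, compactly supported log-likelihoods of any amplitude and suitable planar layers, depth and iteration count are polynomial in the inverse accuracy, with exponents independent of the dimension. Without weight decay, annealed gradient flow still closes the gap.

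## 1 Introduction

A central difficulty of variational inference (VI) is that it replaces an integration problem by a non-convex optimisation problem. Normalising flows (Rezende and Mohamed, 2015) provide variational families rich enough to approximate complicated posteriors. This helps only if training finds a good member of the family, and it often does not: flows trained on the ELBO can lose entire modes of the target (Soletskyi et al., 2024).

Whether gradient training can be guaranteed to reach the posterior is a long-standing question. McNamara et al. (2024) identify the absence of global guarantees for the ELBO as a barrier to the use of VI, and obtain such a guarantee by changing to a different divergence. For the ELBO itself, the standard analyses concern simple families and log-concave targets, or stop at stationary points (Domke et al., 2023; Kim et al., 2023). Practitioners instead rely on annealing, a form of which already appears in the experiments of Rezende and Mohamed (2015).

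This paper shows that annealing suffices. We start a deep residual flow at the identity, raise the weight of the likelihood slowly from zero to one, and update all layers by stochastic gradient descent (SGD). With high probability, the final ELBO is within $\varepsilon$ of the log evidence. We do not assume log-concavity, closeness of the posterior to the prior, or any property of the training trajectory. The conclusion holds in Kullback–Leibler (KL) divergence for the last iterate, so it controls the learned density itself.

Section 2 describes the algorithm and earlier work. Section 3 develops the two roles of the Stein discrepancy, and Section 4 combines them into convergence theorems. Complete proofs are in Appendices A–E.

## 2 Annealed variational inference with normalising flows

Let $P=\mathcal N(0,I_d)$ be the prior and $\ell$ the negative log-likelihood. For $\beta\in[0,1]$, put
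$$
\pi_\beta(dx)=Z_\beta^{-1}e^{-\beta\ell(x)}P(dx),\qquad V_\beta(x)=\tfrac12|x|^2+\beta\ell(x).
$$
The posterior is $\pi=\pi_1$. We assume throughout:

**(T)** $\ell\in C^2(\mathbb R^d)$ is bounded below, $|\nabla\ell(x)|\le C(1+|x|)$, and $\nabla^2\ell$ grows at most polynomially.

This covers logistic regression, Gaussian location-mixture models, and tanh classifiers with one hidden layer. After rescaling, it also covers every finite mixture of non-degenerate Gaussians as a target.

The variational distribution is the image of $P$ under $f_L\circ\dots\circ f_1$, where
$$
f_l(x)=x+\Psi(x;\omega_l)u_l,\qquad \Psi(x;\omega)\in\mathbb R^{d\times p},\quad u_l\in\mathbb R^p .
$$
Initially $u_l=0$, and the inner weights $\omega_l=\omega_l^0$ are drawn independently from a law $\mu$ on a Euclidean space. We assume throughout:

**(L)** $\Psi$ is smooth, and $\|\partial_x^\gamma\partial_\omega^{\gamma'}\Psi(x;\omega)\|\le C(1+|x|)^{|\gamma'|}$ for $|\gamma|\le3$, $|\gamma'|\le2$ and all $\omega$ within distance one of the support of $\mu$.

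Our two examples are planar flows, with $\omega=(w,b)\in\mathbb R^{d+1}$.

- **Tanh layers:** $\Psi=\tanh(w\cdot x+b)I_d$, with $\mu$ uniform on $[-1,1]^{d+1}$.
- **Cosine layers:** $\Psi=(1+|w|^2)^{-2}\cos(w\cdot x+b)I_d$. Independently, $b$ is uniform on $[0,2\pi]$, $w/|w|$ is uniform on the sphere, and $|w|$ has density $(1+r)^{-2}$ on $(0,\infty)$.

We write $(u_l,\omega_l)=(0,\omega_l^0)+\theta_l/\sqrt L$ and $\theta=(\theta_1,\dots,\theta_L)$. The common factor $\sqrt L$ only rescales the step size and the penalty below. Let $Q_\theta$ be the variational distribution, and define
$$
F_\beta(\theta)=\mathrm{KL}(Q_\theta,\pi_\beta),\qquad J_\beta(\theta)=F_\beta(\theta)+\frac\alpha2\|\theta\|^2 .
$$
Thus $F_1$ is the gap between the log evidence and the ELBO, and $\alpha$ is a weight decay towards the initialisation. The algorithm is as follows.

**Step 1:** Set $\theta^{(0)}=0$.

**Step 2:** For $k=0,\dots,N-1$, set $\beta=(k+1)/N$, draw a fresh $X_0\sim P$, and compute $X_l=f_l(X_{l-1})$. Then update
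$$
\theta^{(k+1)}=\theta^{(k)}-\eta G_k,\qquad
G_k=\nabla_\theta\Big[V_\beta(X_L)-\sum_{l=1}^L\log\det Df_l(X_{l-1})\Big]_{\theta=\theta^{(k)}}+\alpha\theta^{(k)} . \tag{1}
$$

This is the usual one-sample reparameterisation gradient. There is no projection step: invertibility of the layers will be part of the conclusion.

### 2.1 Existing routes to global guarantees

**Simple families:** For location–scale families and log-concave targets, gradient methods find the best member of the family (Lambert et al., 2022; Domke et al., 2023; Kim et al., 2023), which is generally not the posterior. McNamara et al. (2024) treat exponential families under the expected forward KL divergence. For general families, Chu et al. (2020) identify VI with a Stein gradient flow whose kernel changes during training. A convergence proof along those lines would have to stop this kernel from degenerating.

**Layer-wise constructions:** A flow can be built one step at a time (Arbel et al., 2021), with guarantees when each step is solved accurately (Cheng et al., 2024). Closest to us, Maurais and Marzouk (2024) and Nüsken (2024) follow the tempering path by computing a kernel velocity field at each temperature. In our work such a field appears only in the analysis, and no layer is frozen.

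**Deep residual networks:** Barboni et al. (2022) prove convergence on finite data sets when the initial loss is small relative to the conditioning of a kernel matrix. That conditioning depends on the separation of the data points and has no counterpart for a continuous distribution.

**Annealing:** Graduated optimisation is usually analysed by assuming local strong convexity along the path (Hazan et al., 2016). Fogliani et al. (2026) study annealed VI for Gaussian mixtures. For annealed Langevin sampling, Guo et al. (2025) bound the error by the action of the path of targets. Our constant $R$ plays a similar role for a parametric optimiser.

## 3 Stein discrepancies in temperature and in depth

Let $\mathcal H$ be the space of vector fields $v=\int\Psi(\cdot;\omega)\varphi(\omega)\,\mu(d\omega)$, normed by the smallest possible $\|\varphi\|_{L^2(\mu)}$. Define
$$
\mathcal T_\beta v=\nabla V_\beta\cdot v-\operatorname{div}v,\qquad
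\mathrm{KSD}_\beta(Q)=\sup_{\|v\|_{\mathcal H}\le1}\mathbb E_Q\,\mathcal T_\beta v .
$$
This is a kernel Stein discrepancy (Liu et al., 2016; Chwialkowski et al., 2016). If $\Psi^k$ denotes the $k$th column of $\Psi$, then
$$
\mathrm{KSD}_\beta(Q)=\|h\|_{L^2(\mu)},\qquad h(\omega)=\big(\mathbb E_Q\,\mathcal T_\beta\Psi^k(\cdot;\omega)\big)_{k\le p}. \tag{2}
$$

### 3.1 The cost of cooling

A small Stein discrepancy does not imply a small KL divergence, because smooth test functions miss rapid oscillations of a density. Annealing avoids this obstacle. The objective starts at $J_0(0)=0$, so we only need to control how fast it increases. Since $\mathrm{KL}(Q,\pi_\beta)=\mathrm{KL}(Q,P)+\beta\,\mathbb E_Q\ell+\log Z_\beta$, the divergence is convex in $\beta$, and
$$
\partial_\beta\mathrm{KL}(Q,\pi_\beta)=\mathbb E_Q\ell-\mathbb E_{\pi_\beta}\ell . \tag{3}
$$
The right-hand side involves just one test function.

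**Definition 1.** A triple $(R,\Gamma,\zeta)$ with $R,\Gamma\ge1$ and $\zeta\ge0$ is *admissible* if
$$
\mathbb E_Q\ell-\mathbb E_{\pi_\beta}\ell\le R\,\mathrm{KSD}_\beta(Q)+\Gamma\,\mathrm{KL}(Q,\pi_\beta)+\zeta \tag{4}
$$
for all $\beta\in[0,1]$ and all $Q$ with $\mathrm{KL}(Q,\pi_\beta)<\infty$.

For example, $(R,1,0)$ is admissible if for each $\beta$ the equation
$$
\mathcal T_\beta v_\beta=\ell-\mathbb E_{\pi_\beta}\ell \tag{5}
$$
has a solution with $\|v_\beta\|_{\mathcal H}\le R$. Up to sign, this is the continuity equation of the tempering path, as used by Vaikuntanathan and Jarzynski (2008) and Nüsken (2024). The following result is proved in Appendix A.

**Proposition 1.**

1. For tanh or cosine layers, there is a $\Gamma$ depending only on $\ell$ such that, for every $\zeta>0$, the triple $(R,\Gamma,\zeta)$ is admissible for some finite $R$.
2. For cosine layers and $\ell\in C_c^\infty(\mathbb R^d)$, the triple $(R,1,0)$ is admissible for some finite $R$.

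### 3.2 A conservation law across layers

The Stein discrepancy is the rate at which an additional layer could decrease the KL divergence (Liu and Wang, 2016). Gradient descent cannot add a layer, and the existing layers see the target only through the layers that follow them. We therefore have to relate the discrepancy at the output to the gradients inside the flow.

From now on, $C$ denotes constants depending only on $\ell$, $\Psi$ and $\mu$. Given a radius $S\ge1$, $K$ denotes constants of the form $Ce^{CS}$. Both are at least one and may change between occurrences. We write $a_l=\sqrt L\,u_l$ for the outer-weight part of $\theta_l$.

**Proposition 2.** There is a random variable $\Delta\ge0$, depending only on the initialisation and satisfying $\mathbb E\Delta\le CL^{-3/10}$, with the following property. If $L\ge K$ and $0<\alpha\le1$, then for all $\beta\in[0,1]$ and $\|\theta\|\le S$,
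$$
\Big|\,\mathrm{KSD}_\beta(Q_\theta)^2-\|\nabla_aF_\beta(\theta)\|^2\Big|\le\frac K\alpha\big(\|\nabla J_\beta(\theta)\|+\Delta\big).
$$

At a stationary point, $\nabla_aF_\beta=-\alpha a$. The discrepancy is then at most $\alpha\|\theta\|$, up to an error that vanishes with depth. The exponentially large constant $K$ multiplies only this error.

The proof, in Appendix C, compares the law of $X_l$ with the target pulled back through the remaining layers. Their Stein discrepancy turns out to be nearly independent of $l$. This is an instance of conservation of the Hamiltonian, familiar from geodesics of diffeomorphisms (Miller et al., 2006) and from minimisers of regularised residual networks (Owhadi, 2023). We need it at all approximately stationary points and for narrow random layers. Such layers average out over depth, as in Chizat (2025).

## 4 Global convergence

An informal calculation shows how the two propositions interact. Suppose that (5) is solvable and that training keeps $\theta$ exactly stationary as $\beta$ increases. Ignoring errors,
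$$
\frac{dJ}{d\beta}\le R\,\mathrm{KSD}_\beta(Q_\theta)\le R\alpha\|\theta\|\le R\sqrt{2\alpha J}.
$$
Hence $J\le\alpha R^2/2$ and $\|\theta\|\le R$. As $\alpha\to0$, the gap vanishes while the parameters stay in a fixed ball, so $K$ does not grow with the accuracy. The proofs below do not assume exact stationarity.

### 4.1 Regularisation with weight decay: Polynomial rates

**Theorem 1.** Let $(R,\Gamma,\zeta)$ be admissible and put $S=4e^\Gamma R$. There is a constant $K=Ce^{CS}$ with the following property. Let $\varepsilon,\delta\in(0,1)$ satisfy $\varepsilon\ge8e^{2\Gamma}\zeta$, and choose
$$
\alpha=\frac{2\varepsilon}{S^2},\qquad L\ge\frac{K}{\varepsilon^{10}\delta^4},\qquad N\ge\frac{K^3}{\varepsilon^{12}\delta},\qquad \eta=\frac{K}{\varepsilon^5N}.
$$
Then, with probability at least $1-\delta$, every layer of every iterate of (1) is a diffeomorphism, and
$$
\mathrm{KL}\big(Q_{\theta^{(k)}},\pi_{k/N}\big)\le\varepsilon\qquad\text{for all }k\le N .
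$$

The proof is in Appendix D. Combining the theorem with Proposition 1, using $\zeta=\varepsilon e^{-2\Gamma}/8$ in the first case, gives the following.

**Corollary 1.**

1. For every target satisfying (T) and all $\varepsilon,\delta\in(0,1)$, there are $\alpha$, $\eta$ and $N$ such that every sufficiently deep planar flow with tanh layers satisfies $\mathrm{KL}(Q_{\theta^{(N)}},\pi)\le\varepsilon$ with probability at least $1-\delta$.
2. For $\ell\in C_c^\infty(\mathbb R^d)$, cosine layers and fixed $\delta$, the same conclusion holds with depth $O(\varepsilon^{-10})$ and $O(\varepsilon^{-12})$ evaluations of $\nabla\ell$.

By Pinsker's inequality, every event then receives its posterior probability up to $\sqrt{\varepsilon/2}$. In particular, no mode of larger mass is lost.

### 4.2 Unregularised annealing: Logarithmic rates

The gap also closes without weight decay, although our bound is then much slower. We state this result for the gradient flow and prove it in Appendix E.

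**Theorem 2.** Let $(R,\Gamma,\zeta)$ be admissible, with $e^\Gamma\zeta\le1/2$. Let $T$ be sufficiently large in terms of $R,\Gamma,\ell,\Psi,\mu$, and let $L\ge T^2$. With probability at least $1-CT^{-1/6}$, the solution of
$$
\theta'(t)=-\nabla F_{\beta(t)}(\theta(t)),\qquad\theta(0)=0,\qquad\beta(t)=\frac{\log(1+t)}{\log(1+T)},
$$
exists on $[0,T]$, has invertible layers, and satisfies
$$
\mathrm{KL}(Q_{\theta(T)},\pi)\le\frac{Ce^{2\Gamma}R^2}{\log(1+T)}+e^\Gamma\zeta .
$$

By Proposition 1, the gap therefore tends to zero in probability as $T\to\infty$, for both planar families and every target satisfying (T).

The main weakness of these results lies in their constants. The quantity $R$ can be very large in high dimension or for well-separated modes, and $K$ is exponential in $R$. The first part of Proposition 1 gives no bound on $R$, so the polynomial rate is not claimed for every target in (T). We have not optimised the exponents. Finally, both proofs rely on annealing and do not cover training at $\beta=1$ from the start.

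## 5 Conclusion

We have shown that end-to-end training of a deep normalising flow on the annealed ELBO approaches the posterior in KL divergence. Cooling raises the objective at a rate controlled by a Stein discrepancy, and the gradients of a deep flow keep that discrepancy small. It remains open whether the dependence on $R$ can be made polynomial.

## A Existence of admissible triples

Adding a constant to $\ell$ changes none of the distributions. By (T), $|\ell|\le C(1+|x|^2)$ and $d\pi_\beta/dP\le C$, uniformly in $\beta$. We use the Donsker–Varadhan inequality
$$
\mathbb E_Qf\le\mathrm{KL}(Q,\pi_\beta)+\log\mathbb E_{\pi_\beta}e^f . \tag{6}
$$
Taking $f=|x|^2/4$ gives
$$
\mathbb E_Q|x|^2\le C\big(1+\mathrm{KL}(Q,\pi_\beta)\big). \tag{7}
$$
The next lemma is a version, for our layers, of a standard property of Stein discrepancies (cf. Gorham and Mackey, 2017).

**Lemma 1.** For tanh or cosine layers, if $Q$ has a finite first moment and $\mathrm{KSD}_\beta(Q)=0$, then $Q=\pi_\beta$.

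*Proof.* The function $h$ in (2) is continuous, so it vanishes on the support of $\mu$. We claim that
$$
\mathbb E_Q\big[(\nabla V_\beta-i\xi)e^{i\xi\cdot x}\big]=0\qquad\text{for all }\xi\in\mathbb R^d. \tag{8}
$$
For cosine layers, take $b=0$ and $b=\pi/2$.

For tanh layers, fix $w\in[-1,1]^d$. The map $b\mapsto h(w,b)$ is analytic on $|\operatorname{Im}b|<\pi/4$, where $\tanh$ and $\tanh'$ are bounded. It therefore vanishes for all real $b$. Differentiating in $b$ and taking the Fourier transform in $b$ gives
$$
\widehat{\tanh'}(t)\;\mathbb E_Q\big[(\nabla V_\beta-itw)e^{itw\cdot x}\big]=0 .
$$
Since $\widehat{\tanh'}(t)=\pi t/\sinh(\pi t/2)$ never vanishes, (8) follows.

By Fourier inversion, $\mathbb E_Q[\phi\nabla V_\beta-\nabla\phi]=0$ for $\phi\in C_c^\infty$, and hence for $\phi\in C_c^1$. Taking $\phi=e^{V_\beta}\psi$ with $\psi\in C_c^\infty$ shows that the measure $e^{V_\beta}Q$ has zero distributional gradient. It is therefore a multiple of Lebesgue measure. ∎

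*Proof of Proposition 1, part 1.* Assume $\ell\ge0$, and choose $\Gamma\ge1$ with $\mathbb E_Pe^{2\ell/\Gamma}<\infty$. Suppose the claim fails for some $\zeta>0$. Then there are $\beta_n$ and $Q_n$ such that, with $k_n=\mathrm{KL}(Q_n,\pi_{\beta_n})$,
$$
\mathbb E_{Q_n}\ell-\mathbb E_{\pi_{\beta_n}}\ell>n\,\mathrm{KSD}_{\beta_n}(Q_n)+\Gamma k_n+\zeta . \tag{9}
$$
By (6), the left-hand side is at most $\Gamma k_n/2+C$. Thus $k_n$ is bounded and $\mathrm{KSD}_{\beta_n}(Q_n)\to0$.

By (7), we may pass to a subsequence along which $\beta_n\to\beta$ and $Q_n\to Q$ weakly, with convergence of the integrals of all continuous functions of linear growth. Fatou's lemma in (2) gives $\mathrm{KSD}_\beta(Q)=0$. Hence $Q=\pi_\beta$ by Lemma 1.

For fixed $M$, it follows that $\mathbb E_{Q_n}(\ell\wedge M)-\mathbb E_{\pi_{\beta_n}}(\ell\wedge M)\to0$. Moreover, by (6),
$$
\mathbb E_{Q_n}(\ell-M)_+\le\Gamma k_n+C\Gamma\,\mathbb E_P\big[e^{(\ell-M)_+/\Gamma}-1\big].
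$$
The last term is below $\zeta/2$ for large $M$. The left-hand side of (9) is therefore at most $\Gamma k_n+\zeta/2+o(1)$, a contradiction. ∎

*Proof of Proposition 1, part 2.* We solve (5). For $x\ne0$, put
$$
\bar v(x)=x\int_0^\infty(1+2t)^{d/2-1}e^{-t|x|^2}dt .
$$
Direct differentiation gives
$$
\mathcal T_0\bar v=-\int_0^\infty\partial_t\big[(1+2t)^{d/2}e^{-t|x|^2}\big]dt=1 .
$$
Let $\chi$ be smooth, zero on a centred ball containing the support of $\ell$, and one outside a larger ball. With $m_\beta=\mathbb E_{\pi_\beta}\ell$, the function
$$
r_\beta=\ell-m_\beta+m_\beta\mathcal T_\beta(\chi\bar v)
$$
is smooth and supported in a fixed ball. It has $\pi_\beta$-mean zero, by integration by parts.

On an open cube, Bogovskii's operator maps each $f\in C_c^\infty$ of integral zero to a field $z\in C_c^\infty$ with $\operatorname{div}z=f$ and $\|z\|_{W^{k+1,2}}\le C_k\|f\|_{W^{k,2}}$ for every $k$ (Galdi, 2011, Section III.3). Identify $\pi_\beta$ with its density and apply this operator to $-\pi_\beta r_\beta$, obtaining $z_\beta$. Since $\mathcal T_\beta v=-\operatorname{div}(\pi_\beta v)/\pi_\beta$, the field
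$$
v_\beta=z_\beta/\pi_\beta-m_\beta\chi\bar v
$$
solves (5).

It remains to bound its norm. The density of $w$ is $\nu(w)=c|w|^{1-d}(1+|w|)^{-2}$. A real field $v(x)=\int\hat v(w)e^{iw\cdot x}dw$ is represented by the coefficient
$$
\varphi(w,b)=2(1+|w|^2)^2\operatorname{Re}\big(\hat v(w)e^{-ib}\big)/\nu(w).
$$
Consequently,
$$
\|v\|_{\mathcal H}^2\le C\int|\hat v(w)|^2|w|^{d-1}(1+|w|)^{10}dw . \tag{10}
$$
This bounds $\|z_\beta/\pi_\beta\|_{\mathcal H}$ uniformly in $\beta$, and is finite for every Schwartz field.

The field $\chi\bar v$ differs by a Schwartz field from $\int_0^1(1+2t)^{d/2-1}xe^{-t|x|^2}dt$. The Fourier transform of $xe^{-t|x|^2}$ is bounded by $Ct^{-d/2-1}|w|e^{-|w|^2/(4t)}$. Hence (10) gives $\|xe^{-t|x|^2}\|_{\mathcal H}\le Ct^{-3/4}$ for $t\le1$. This is integrable, so $\sup_\beta\|v_\beta\|_{\mathcal H}<\infty$. ∎

## B Estimates for deep flows

Fix $r_0\in(0,1]$ so small that $|\theta_l|<r_0\sqrt L$ implies $\sup_x\|Df_l(x)-I\|\le1/2$. Call $\theta$ *regular* if $|\theta_l|<r_0\sqrt L$ for every $l$. The layers are then diffeomorphisms. In this appendix $\theta$ is regular, and expectations are over $X_0\sim P$ unless stated otherwise.

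Put $\sigma_l=|\theta_l|/\sqrt L$, which bounds both $|u_l|$ and $|\omega_l-\omega_l^0|$. For a set $I$ of consecutive layers, put
$$
\kappa_I=|I|/L,\qquad s_I=\sum_{l\in I}\sigma_l\le\kappa_I^{1/2}\|\theta_I\| . \tag{11}
$$
Define the pulled-back potentials and the backpropagated gradients by
$$
U_L=V_\beta,\qquad U_{l-1}=U_l\circ f_l-\log\det Df_l,\qquad Y_l=\nabla U_l(X_l).
$$
Then $F_\beta(\theta)=\mathbb E\,U_0(X_0)$, up to a term independent of $\theta$. For a vector field $v$, let $H_v(x,y)=y\cdot v(x)-\operatorname{div}v(x)$, and set
$$
h_l(\omega)=\big(\mathbb E\,H_{\Psi^k(\cdot;\omega)}(X_l,Y_l)\big)_{k\le p},\qquad B_l=\mathbb E\big[(1+|X_l|)(1+|Y_l|)\big].
$$
By (2), $\|h_L\|_{L^2(\mu)}=\mathrm{KSD}_\beta(Q_\theta)$. Also $|h_l|\le CB_l$ on the support of $\mu$.

The field $v_l=\Psi(\cdot;\omega_l)u_l$ and its first three derivatives are $O(\sigma_l)$, and $\nabla\log\det Df_l=\nabla\operatorname{div}v_l+O(\sigma_l^2)$. The chain rule therefore gives
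$$
X_{l-1}=X_l-v_l(X_{l-1}),\qquad Y_{l-1}=Y_l+\partial_xH_{v_l}(X_{l-1},Y_l)+O(\sigma_l^2). \tag{12}
$$
In particular,
$$
|X_{l-1}-X_l|\le C\sigma_l,\qquad|Y_{l-1}-Y_l|\le C\sigma_l(1+|Y_l|). \tag{13}
$$

**Lemma 2.** $F_\beta$ is twice continuously differentiable on the regular set, with $\nabla F_\beta=\mathbb E\,\nabla_\theta U_0(X_0)$. If $\|\theta\|\le2S$, then $\max_lB_l$, $\mathbb E\|\nabla_\theta U_0(X_0)\|^2$ and $\|\nabla^2F_\beta\|_{\mathrm{op}}$ are at most $K$.

*Proof.* We have $\sum_l\sigma_l\le2S$. By (13), $|X_l|\le|X_0|+CS$ and $1+|Y_l|\le K(1+|Y_L|)$. Since $|Y_L|\le C(1+|X_L|)$, this bounds $B_l$.

Now move along $\theta+t\xi$ with $\|\xi\|=1$. Put $\tau_l=|\xi_l|/\sqrt L$, so that $\sum_l\tau_l\le1$. If $\phi(x,t)$ denotes either $v_l$ or $\log\det Df_l$, then (L) gives, at $t=0$,
$$
|\partial_x\phi|+|\partial_x^2\phi|\le C\sigma_l,\qquad|\partial_t\phi|+|\partial_t\partial_x\phi|+|\partial_t^2\phi|\le C\tau_l(1+|x|)^2 .
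$$
Differentiate $X_l=X_{l-1}+v_l(X_{l-1})$ once and twice in $t$. Since $\prod_l(1+C\sigma_l)\le K$, we obtain $|\dot X_l|\le K(1+|X_0|)^2$ and $|\ddot X_l|\le K(1+|X_0|)^4$.

By (T), the first two $t$-derivatives of $U_0(X_0)=V_\beta(X_L)-\sum_l\log\det Df_l(X_{l-1})$ are therefore at most $K(1+|X_0|)^C$, uniformly in $\xi$. Dominated convergence completes the proof. ∎

**Lemma 3.** Let $I=\{i+1,\dots,j\}$ satisfy $s=s_I\le1$, and put $v=\sum_{l\in I}v_l$. With implied constants $C$:

(a) For $i\le l\le j$, $\;|X_l-X_j|\le Cs$ and $|Y_l-Y_j|\le Cs(1+|Y_j|)$.

(b) $X_i=X_j-\partial_yH_v(X_j,Y_j)+O(s^2)$ and $Y_i=Y_j+\partial_xH_v(X_j,Y_j)+O\big(s^2(1+|Y_j|)\big)$.

(c) For $l\in I$, the gradient $q_l=\partial F_\beta/\partial u_l$ satisfies $|q_l-h_j(\omega_l^0)|\le CB_js$.

*Proof.* Part (a) follows from (13) and the discrete Grönwall inequality.

For (b), replace $(X_{l-1},Y_l)$ by $(X_j,Y_j)$ in the increments in (12). By (a), this costs $C\sigma_ls$ in the first equation and $C\sigma_ls(1+|Y_j|)$ in the second. Then sum over $l\in I$.

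For (c), write $\psi=\Psi^k(\cdot;\omega_l)$. The $k$th component of $q_l$ is
$$
\mathbb E\big[Y_l\cdot\psi(X_{l-1})-\operatorname{tr}\big((Df_l)^{-1}D\psi\big)(X_{l-1})\big].
$$
Replace $(Df_l)^{-1}$ by the identity, then $(X_{l-1},Y_l)$ by $(X_j,Y_j)$, and finally $\omega_l$ by $\omega_l^0$. By (a) and (L), each replacement changes the integrand by at most $Cs(1+|X_j|)(1+|Y_j|)$. ∎

The trained weights depend on the initialisation, so we need a law of large numbers that is uniform in $\theta$. Let $\mu_I$ be the empirical measure of $(\omega_l^0)_{l\in I}$, and define
$$
\Delta_I=\max_{|\gamma|,|\gamma'|\le2}\ \sup_{x,x'}\frac{\big\|\int\partial_x^\gamma\Psi(x;\omega)\,\partial_x^{\gamma'}\Psi(x';\omega)^{\mathsf T}\,(\mu_I-\mu)(d\omega)\big\|}{(1+|x|)(1+|x'|)} .
$$

**Lemma 4.** Over the initialisation, $\mathbb E\Delta_I\le C\sqrt{\log(2n)/n}$, where $n=|I|$. For every regular $\theta$, every $j$ and every $|\gamma|\le2$,
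$$
\Big|\int\partial_x^\gamma\Psi(x;\omega)h_j(\omega)\,d(\mu_I-\mu)\Big|\le CB_j(1+|x|)\Delta_I,\qquad\Big|\int|h_j|^2\,d(\mu_I-\mu)\Big|\le CB_j^2\Delta_I .
$$

*Proof.* The integrands in $\Delta_I$ are bounded by $C$ and are $C$-Lipschitz in $(x,x')$. If $|x|>n$ or $|x'|>n$, the ratio is at most $C/n$. The remaining region has a $1/n$-net with at most $(Cn^2)^{2d}$ points. Hoeffding's inequality and a union bound over this net give the bound on $\mathbb E\Delta_I$.

With $e_k$ the coordinate vectors of $\mathbb R^d$,
$$
h_j(\omega)=\mathbb E\Big[\Psi(X_j;\omega)^{\mathsf T}Y_j-\sum_{k\le d}\partial_{x_k}\Psi(X_j;\omega)^{\mathsf T}e_k\Big].
$$
Substitute this formula once in the first integral and twice in the second. Both bounds then follow from Fubini's theorem and the definition of $\Delta_I$. ∎

## C Conservation of the Stein discrepancy

*Proof of Proposition 2.* Partition the layers into consecutive blocks with sizes between $L^{2/3}$ and $4L^{2/3}$, and put
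$$
\Delta=L^{-1/3}+\sum_I\kappa_I\Delta_I .
$$
Lemma 4 gives $\mathbb E\Delta\le CL^{-1/3}\sqrt{\log(2L)}\le CL^{-3/10}$.

Let $\|\theta\|\le S$. For $L\ge K$, the parameter $\theta$ is regular and every $s_I$ is at most one. By (11) and $\sum_Is_I\le S$,
$$
\sum_Is_I^2+\sum_I\kappa_Is_I\le KL^{-1/3}. \tag{14}
$$
Write $E_l=\|h_l\|^2_{L^2(\mu)}$, and recall that $B_l\le K$.

**Change across one block.** Fix a block $I=\{i+1,\dots,j\}$. Let $v$ be as in Lemma 3, and put $g=\int\Psi(\cdot;\omega)h_j(\omega)\,\mu(d\omega)$. The field $g$ and its first three derivatives are bounded by $K$. For every $l$,
$$
\langle h_j,h_l\rangle_{L^2(\mu)}=\mathbb E\,H_g(X_l,Y_l).
$$
Lemma 3(a) gives $\|h_i-h_j\|_{L^2(\mu)}\le Ks_I$. Hence
$$
E_i-E_j=2\,\mathbb E\big[H_g(X_i,Y_i)-H_g(X_j,Y_j)\big]+O(Ks_I^2).
$$
The function $H_g$ is affine in $y$. It satisfies $|\partial_xH_g|+|\partial_x^2H_g|\le K(1+|y|)$ and $|\partial_yH_g|+|\partial_x\partial_yH_g|\le K$. Taylor's theorem and Lemma 3(a,b) therefore give
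$$
E_i-E_j=2\,\mathbb E\,\{v,g\}(X_j,Y_j)+O(Ks_I^2), \tag{15}
$$
where
$$
\{v,g\}=\partial_xH_v\cdot\partial_yH_g-\partial_yH_v\cdot\partial_xH_g .
$$
This bracket is bilinear, and $\{g,g\}=0$ pointwise.

**The block is almost a multiple of $g$.** Let $\rho_l=\partial J_\beta/\partial a_l=q_l/\sqrt L+\alpha a_l$. Solving for $u_l=a_l/\sqrt L$ gives
$$
r:=v+\frac{\kappa_I}\alpha g=\frac1{\alpha\sqrt L}\sum_{l\in I}\Psi(\cdot;\omega_l)\rho_l+\frac{\kappa_I}\alpha\Big(g-\frac1{|I|}\sum_{l\in I}\Psi(\cdot;\omega_l)q_l\Big).
$$
In the last sum, replace $q_l$ by $h_j(\omega_l^0)$ using Lemma 3(c), and replace $\omega_l$ by $\omega_l^0$ using (L). Then apply Lemma 4. For $|\gamma|\le2$, this yields
$$
|\partial^\gamma r(x)|\le\frac K\alpha(1+|x|)\,\epsilon_I,\qquad\epsilon_I=\frac1{\sqrt L}\sum_{l\in I}|\rho_l|+\kappa_I(s_I+\Delta_I).
$$
Now $\{v,g\}=\{r,g\}$, and $|\{r,g\}(x,y)|\le K(1+|y|)\max_{|\gamma|\le2}|\partial^\gamma r(x)|$. Thus (15) gives
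$$
|E_i-E_j|\le K\epsilon_I/\alpha+Ks_I^2 .
$$

**Summation.** By Cauchy–Schwarz, $L^{-1/2}\sum_l|\rho_l|\le\|\nabla J_\beta\|$. Summing over blocks and using (14), we find that every block endpoint $j$ satisfies
$$
|E_j-E_L|\le\frac K\alpha\big(\|\nabla J_\beta\|+\Delta\big). \tag{16}
$$
Finally, $\|\nabla_aF_\beta\|^2=L^{-1}\sum_l|q_l|^2$. If $j(I)$ is the last layer of $I$, then Lemmas 3(c) and 4 give
$$
\Big|\|\nabla_aF_\beta\|^2-\sum_I\kappa_IE_{j(I)}\Big|\le K\sum_I\kappa_I(s_I+\Delta_I)\le K\Delta .
$$
Since $\sum_I\kappa_I=1$ and $E_L=\mathrm{KSD}_\beta(Q_\theta)^2$, the claim follows from (16). ∎

## D Convergence with weight decay

*Proof of Theorem 1.* The constants $K_1,K_2,K_3$ below have the form $Ce^{CS}$, and the constant $K$ of the theorem is chosen sufficiently large in terms of them. Note that $\alpha\le1$ and $\zeta\le\alpha R^2$. We may assume that $N\ge2\Gamma$ and that every $\theta$ with $\|\theta\|\le2S$ is regular.

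**The rate of increase.** Let $\|\theta\|\le S$ and write $z=\|\nabla J_\beta(\theta)\|$. Lemma 2 gives $z\le Ce^{CS}$, and we have $\|\nabla_aF_\beta\|\le\alpha\|\theta\|+z$. Since $R\le S$, Proposition 2 implies
$$
R\,\mathrm{KSD}_\beta(Q_\theta)\le R\alpha\|\theta\|+K_1\sqrt{z/\alpha}+K_1\sqrt{\Delta/\alpha}.
$$
By Markov's inequality and the choice of $L$, we have $\Delta\le\alpha^3/K_1^2$ with probability at least $1-\delta/3$. Condition on such an initialisation. The last term is then at most $\alpha$.

Distinguishing whether or not $z\le\alpha^3/K_1^2$ shows that
$$
K_1\sqrt{z/\alpha}\le\alpha+K_1^4\alpha^{-5}z^2\le\alpha+\tfrac14\eta Nz^2,
$$
where we used $\eta N=K\varepsilon^{-5}$. Also $R\alpha\|\theta\|\le\frac\alpha2\|\theta\|^2+\frac\alpha2R^2$. Combining these bounds with (3) and (4), and using $R,\Gamma\ge1$, we obtain
$$
\partial_\beta J_\beta(\theta)\le\Gamma J_\beta(\theta)+4\alpha R^2+\tfrac14\eta N\|\nabla J_\beta(\theta)\|^2 \tag{17}
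$$
for all $\beta\in[0,1]$ and $\|\theta\|\le S$.

**One iteration.** Let $\tau$ be the first $k$ with $\|\theta^{(k)}\|>S$, with $\tau=\infty$ if there is none. Put
$$
A_k=J_{k/N}(\theta^{(k)}),\qquad A_k'=J_{(k+1)/N}(\theta^{(k)}),\qquad\bar G_k=\nabla J_{(k+1)/N}(\theta^{(k)}).
$$
Let $k<\tau\wedge N$. By convexity in $\beta$, the difference $A_k'-A_k$ is at most $1/N$ times the derivative at $\beta=(k+1)/N$. Hence (17) gives
$$
A_k'\le c\Big(A_k+\frac{4\alpha R^2}N+\frac\eta4\|\bar G_k\|^2\Big),\qquad c=\Big(1-\frac\Gamma N\Big)^{-1}.
$$
Here $1\le c\le2$ and $c^N\le e^{2\Gamma}$.

If $\eta\|G_k\|\le1$, the segment from $\theta^{(k)}$ to $\theta^{(k+1)}$ lies in the ball of radius $2S$. Lemma 2 then gives $A_{k+1}\le A_k'-\eta\langle\bar G_k,G_k\rangle+K_2\eta^2\|G_k\|^2$. The descent term $-\eta\|\bar G_k\|^2$ absorbs $c\eta\|\bar G_k\|^2/4$, so
$$
A_{k+1}\le c\Big(A_k+\frac{4\alpha R^2}N\Big)-\eta\langle\bar G_k,G_k-\bar G_k\rangle+K_2\eta^2\|G_k\|^2 . \tag{18}
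$$

**The noise.** Define
$$
M_n=-\eta\sum_{k<n\wedge\tau}c^{-k-1}\langle\bar G_k,G_k-\bar G_k\rangle,\qquad W=K_2\eta^2\sum_{k<N\wedge\tau}\|G_k\|^2 .
$$
By Lemma 2, $(M_n)$ is a martingale, and both $\mathbb EM_N^2$ and $\mathbb EW$ are at most $K_3\eta^2N$. Our choices give $\eta^2N\le\varepsilon^2\delta/K$. By Doob's and Markov's inequalities,
$$
\max_{n\le N}M_n\le\alpha\qquad\text{and}\qquad W\le\alpha
$$
with probability at least $1-2\delta/3$.

On this event, $\eta\|G_k\|\le1$ for all $k<\tau\wedge N$, so (18) applies. Divide it by $c^{k+1}$ and sum, using $A_0=0$. For all $n\le\tau\wedge N$,
$$
A_n\le e^{2\Gamma}(4\alpha R^2+2\alpha)<8e^{2\Gamma}\alpha R^2=\frac\alpha2S^2=\varepsilon .
$$
Since $A_n\ge\frac\alpha2\|\theta^{(n)}\|^2$, this forces $\|\theta^{(n)}\|<S$. Hence $\tau>N$. All iterates are therefore regular, and $F_{n/N}(\theta^{(n)})\le A_n\le\varepsilon$ for all $n\le N$. ∎

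## E Convergence without weight decay

*Proof of Theorem 2.* Write $\Lambda=\log(1+T)$, $F(t)=F_{\beta(t)}(\theta(t))$ and $\mathcal D(t)=\int_0^t\|\theta'(s)\|^2ds$. Consider the maximal initial subinterval of $[0,T]$ on which the solution exists and $F+\mathcal D/2\le1$. On this interval, $\|\theta(t)\|^2\le t\mathcal D(t)\le2T$. For large $T$, this keeps $\theta(t)$ in a compact subset of the regular set, because $L\ge T^2$. By (7) and (T), we also have $B_L\le C$.

Let $I=I(t)$ consist of the last $\lceil L/(1+t)\rceil$ layers. Then $1\le(1+t)\kappa_I\le2$ and $|I|\ge T/2$. If $s_I\le1$, Lemmas 3(c) and 4 give
$$
\mathrm{KSD}_\beta(Q_\theta)^2\le\frac2{|I|}\sum_{l\in I}|q_l|^2+Cs_I^2+C\Delta_I .
$$
The same bound holds if $s_I>1$, since the left-hand side is at most $C$. By (11) and $\sum_l|q_l|^2\le L\|\theta'\|^2$,
$$
\mathrm{KSD}_{\beta(t)}(Q_{\theta(t)})^2\le C\Big((1+t)\|\theta'(t)\|^2+\frac{\|\theta(t)\|^2}{1+t}+\Delta_{I(t)}\Big). \tag{19}
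$$

Put $\bar\Delta=\int_0^T\Delta_{I(t)}\,d\beta(t)$. Lemma 4 gives $\mathbb E\bar\Delta\le CT^{-1/3}$, so $\bar\Delta\le T^{-1/6}$ with probability at least $1-CT^{-1/6}$. We work on this event.

Since $\theta(0)=0$, Hardy's inequality gives $\int_0^t\|\theta(s)\|^2s^{-2}ds\le4\mathcal D(t)$. Integrating (19) against $d\beta(s)=ds/((1+s)\Lambda)$ therefore yields
$$
\int_0^t\mathrm{KSD}^2\,d\beta\le\frac{C\mathcal D(t)}\Lambda+CT^{-1/6}. \tag{20}
$$

By (3) and (4),
$$
F'\le-\|\theta'\|^2+\beta'\,(R\,\mathrm{KSD}+\Gamma F+\zeta).
$$
Multiply by $e^{-\Gamma\beta}$ and integrate from $F(0)=0$. Cauchy–Schwarz and (20) give
$$
F(t)+\mathcal D(t)\le e^\Gamma\Big(CR\sqrt{\mathcal D(t)/\Lambda}+CRT^{-1/12}+\zeta\Big).
$$
By Young's inequality and $T^{-1/12}\le C/\Lambda$,
$$
F(t)+\tfrac12\mathcal D(t)\le\frac{Ce^{2\Gamma}R^2}\Lambda+e^\Gamma\zeta .
$$
For large $T$, the right-hand side is strictly smaller than one. By continuity, the interval under consideration is all of $[0,T]$. Taking $t=T$ proves the theorem. ∎
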